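# A Short Convergence Proof for Regularized Operator Extrapolation in Stochastic Bilevel Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bilevel variational inequality (BVI) poses one monotone variational inequality over the solution set of another. Khalafi and Boob showed that their Regularized Operator Extrapolation method (R-OpEx) reaches accuracy $\epsilon$ at both levels in $\mathcal O(\epsilon^{-4})$ iterations, even when both operators are nonsmooth and stochastic. We give a short, self-contained proof of this theorem, with the same assumptions and step sizes and with explicit bounds no larger than theirs. The proof uses one projection inequality twice: at the mean of the current iterate, and at an arbitrary test point. We also correct an off-by-one error in the original iteration count and show that a correction is necessary.

**Keywords:** bilevel variational inequalities, operator extrapolation, nonsmooth problems, stochastic approximation.

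## 1 Introduction

For a convex set $X\subseteq\mathbb R^n$ and a monotone operator $F:X\to\mathbb R^n$, the variational inequality $\mathrm{VI}(F,X)$ has the solution set
$$
X_F^*:=\{u\in X:\ \langle F(u),x-u\rangle\ge0\ \text{ for all }x\in X\}. \tag{1.1}
$$
Given a second monotone operator $H$, the bilevel problem is
$$
\text{find }x^*\in X_F^*\text{ such that }\langle H(x^*),x-x^*\rangle\ge0\ \text{ for all }x\in X_F^*. \tag{1.2}
$$
Both operators may be discontinuous and are available only through noisy samples. The main theorem of Khalafi and Boob [9, Theorem 1] gives explicit $\mathcal O(K^{-1/4})$ bounds on the expected inner and outer gaps of R-OpEx. This paper gives a simpler proof of that theorem. All numbering and comparisons refer to the May 2025 arXiv version of [9].

**Related work: Variational inequalities.** R-OpEx is built on the forward-reflected-backward step of Malitsky and Tam [11], called operator extrapolation by Kotsalis et al. [10]. Joulani et al. [6] analyze this step as an optimistic online method. Böhm et al. [1] observed that it is Tseng's method [13] with recycled operator values. Our change of variables, and the telescoping that goes with it, come from that viewpoint. For Lipschitz operators, [1, Theorem 3.2] states a bound of the same form as our Lemma 1, with a larger noise coefficient. It does not cover discontinuous operators.

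**Bilevel variational inequalities.** Kaushik and Yousefian [8] and Samadi and Yousefian [12] obtained rates for regularized methods with exact operator values. The elementary comparisons in our Lemma 2 are standard in this literature and occur inside the recursions of [9]. We apply them once, to the output. Later work treats finite-sum operators [3] and deterministic last-iterate rates [2].

**Noise in gap estimates.** The point that maximizes a gap function depends on the noise, so unbiasedness alone does not remove the noise terms. The usual remedy, used by Juditsky et al. [7] and in [9], is an auxiliary projected sequence driven by the noise. It pays for the initial distance a second time. Ene and Nguyen [4] instead center the noise at the starting point and estimate the norm of its sum. Combined with [1] or [6], this is a quick route to the order of convergence. However, it adds a term linear in the noise level, which the explicit bounds of [9] do not allow.

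We center at the endpoint of the trajectory and show that this point has small variance. Stability estimates based on monotonicity, and bounds on the deviation between independent runs, are known for gradient descent-ascent [5, 14]. Here the variance bound comes from the same inequality that bounds the gap. We have not seen it used in this way before.

**Contributions:** **First**, we prove the main theorem of [9] from a single estimate for $F+\eta H$. Apart from the assumptions, we use only the characterization of a projection, expansion of squares, and the Cauchy–Schwarz and Minkowski inequalities. Table 1 shows what is removed.

**Second**, we obtain the stated constants. The argument in [9] replaces $\|x_1-u\|^2$ by $2D_X^2$, although $D_X$ is half the diameter. Using the valid bound $4D_X^2$ there would double the term $2D_X^2/(\gamma K)$. Our proof pays for the initial distance only once and avoids this loss.

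**Finally**, we settle the indexing. The stated bounds hold when $K$ iterates are computed and averaged. They can fail with the $K-1$ updates printed in [9], and we give valid bounds for that case too.

*Table 1: Ingredients of the two proofs.*

| Task | Proof in [9] | This paper |
|---|---|---|
| Two levels | Two summations of the recursion | One gap estimate |
| Extrapolation | Recursion with cross terms and a terminal term (Lemmas 1, 2, 4) | One change of variables |
| Random maximizer | Auxiliary sequence projected onto $X_F^*$ (Proposition 1, Lemma 3) | The basic inequality at $u=\mathbb Ex_k$ |
| Error terms | Five-way splitting and repeated Young inequalities (Lemma 4) | One linear inequality between two scalars |

**Outline:** Section 2 lists the assumptions and Section 3 recalls the method. Section 4 states the results, Section 5 discusses the iteration count, and Section 6 concludes. The proofs are in the Appendix.

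## 2 Notation and preliminaries

Norms are Euclidean, $\operatorname{proj}_X$ is the projection onto $X$, and $\operatorname{dist}(x,Y):=\inf_{y\in Y}\|x-y\|$. For a random vector $y$ we write $\operatorname{Var}(y):=\mathbb E\|y-\mathbb Ey\|^2$.

The assumptions are those of [9]. The set $X$ is compact and convex, $D_X:=\frac12\max_{x,y\in X}\|x-y\|>0$, and $X_F^*\neq\emptyset$. The operators $F$ and $H$ are monotone, and for all $x,y\in X$,
$$
\|F(x)-F(y)\|\le L_F\|x-y\|+M_F,\qquad \|H(x)-H(y)\|\le L_H\|x-y\|+M_H. \tag{2.1}
$$
Moreover, $\|H\|\le C_H$ on $X$ and $\|H\|\le B_H$ on $X_F^*$.

**Convergence criteria.** For an operator $G$ and a set $Y\subseteq X$, let
$$
\operatorname{Gap}(x,G,Y):=\sup_{u\in Y}\,\langle G(u),x-u\rangle .
$$
The *feasibility gap* is $\operatorname{Gap}(x,F,X)$ and the *optimality gap* is $\operatorname{Gap}(x,H,X_F^*)$. The latter may be negative when $x\notin X_F^*$. Our operators are bounded, so their gaps are convex and Lipschitz in $x$.

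**Stochastic approximation of operators.** Measurable oracles $\mathfrak F$ and $\mathfrak H$ satisfy, for every $x\in X$,
$$
\begin{aligned}
\mathbb E\,\mathfrak F(x,\xi)&=F(x), &\quad \mathbb E\|\mathfrak F(x,\xi)-F(x)\|^2&\le\sigma_F^2,\\
\mathbb E\,\mathfrak H(x,\xi)&=H(x), &\quad \mathbb E\|\mathfrak H(x,\xi)-H(x)\|^2&\le\sigma_H^2 .
\end{aligned} \tag{2.2}
$$
The samples $\xi_k$ are independent copies of $\xi$. The two oracles may be correlated with each other.

**The regularized operator.** For $\eta>0$, put
$$
G:=F+\eta H,\qquad L:=L_F+\eta L_H,\qquad V:=M_F^2+2\sigma_F^2+\eta^2(M_H^2+2\sigma_H^2).
$$

## 3 The regularized operator extrapolation method

The main theorem of [9] uses constant $\eta$ and $\gamma$, with averaging and extrapolation weights $\tau_k=\theta_k=1$. The method then takes the following form.

> **Algorithm 1** (R-OpEx with constant parameters)
>
> **Input:** $x_1\in X$, $\eta>0$, $\gamma>0$, and the number of updates $N\ge1$.
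>
> **For** $k=1,\dots,N$: sample $g_k:=\mathfrak F(x_k,\xi_k)+\eta\,\mathfrak H(x_k,\xi_k)$ and, with $g_0:=g_1$, set
> $$x_{k+1}:=\operatorname{proj}_X\big(x_k-\gamma(2g_k-g_{k-1})\big). \tag{3.1}$$
> **Return** $\bar x_N:=\frac1N(x_2+\dots+x_{N+1})$.

The choice $g_0=g_1$ corresponds to the initialization $x_0=x_1$ in [9]. Section A.3 covers the variant in which $g_0$ is sampled independently.

## 4 Convergence analysis of R-OpEx

The first lemma is the only statement we need about the algorithm.

**Lemma 1.** *If $8\gamma L\le1$, then*
$$
\mathbb E[\operatorname{Gap}(\bar x_N,G,X)]\le\frac{2D_X^2}{\gamma N}+5\gamma V. \tag{4.1}
$$

The second lemma passes from $G$ to the two levels.

**Lemma 2.** *For every $x\in X$,*
$$
-B_H\operatorname{dist}(x,X_F^*)\le\operatorname{Gap}(x,H,X_F^*)\le\eta^{-1}\operatorname{Gap}(x,G,X),
$$
$$
\operatorname{Gap}(x,F,X)\le\operatorname{Gap}(x,G,X)+2\eta C_HD_X .
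$$

### 4.1 General nonsmooth and stochastic BVI

**Theorem 1.** *Let $K\ge1$, and run Algorithm 1 with $N=K$ and*
$$
\eta=K^{-1/4},\qquad \gamma=\frac{D_X}{8D_XL+\sqrt{KV}}, \tag{4.2}
$$
*where the denominator is assumed positive. Then*
$$
\begin{aligned}
-B_H\,\mathbb E[\operatorname{dist}(\bar x_K,X_F^*)]&\le\mathbb E[\operatorname{Gap}(\bar x_K,H,X_F^*)]\\
&\le D_X\bigg[16D_X\Big(\frac{L_F}{K^{3/4}}+\frac{L_H}{K}\Big)+\frac{2\sqrt V}{K^{1/4}}+\frac{5V}{8D_XK^{-1/4}L+K^{1/4}\sqrt V}\bigg]
\end{aligned} \tag{4.3}
$$
*and*
$$
\mathbb E[\operatorname{Gap}(\bar x_K,F,X)]\le D_X\bigg[16D_X\Big(\frac{L_F}{K}+\frac{L_H}{K^{5/4}}\Big)+\frac{2\sqrt V}{K^{1/2}}+\frac{5V}{8D_XL+K^{1/2}\sqrt V}+\frac{2C_H}{K^{1/4}}\bigg]. \tag{4.4}
$$

**Remark 1.** The policy (4.2) is that of [9, Theorem 1]. Each bracket there has the numerator $5V+\sigma_F^2+\eta^2\sigma_H^2$ in place of $5V$, and contains one further nonnegative fraction. Thus (4.3) and (4.4) imply those bounds term by term.

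**Remark 2.** Suppose the inner problem is $\alpha$-weakly sharp, that is, $\langle F(u),x-u\rangle\ge\alpha\operatorname{dist}(x,X_F^*)$ for all $u\in X_F^*$ and $x\in X$. Then $\alpha\operatorname{dist}(x,X_F^*)\le\operatorname{Gap}(x,F,X)$. Hence the expected optimality gap is at least $-B_H/\alpha$ times the right side of (4.4), which recovers [9, Theorem 2].

### 4.2 Smooth inner VI

Both lemmas hold for every $\eta>0$, so other constant policies follow by substitution.

**Remark 3.** Let $M_F=0$, and average $K$ independent samples of $\mathfrak F$ per update. Take $N=K$, $\eta=K^{-1/2}$, and $\gamma$ as in (4.2). Then $V=W/K$ with $W:=M_H^2+2\sigma_H^2+2\sigma_F^2$, and the right side of (4.1) is at most $(16D_X^2L+7D_X\sqrt W)/K$. Lemma 2 bounds both expected gaps above by $\mathcal O(K^{-1/2})$, the monotone rate in [9, Remark 5].

## 5 Examples on the iteration count

The pseudocode in [9] performs $K-1$ updates. Its return line runs over $x_1,\dots,x_K$. Its proof averages $x_2,\dots,x_K$ and later replaces the divisor $K-1$ by $K$. Under either literal reading, the printed feasibility bound can fail. Both examples below have $H=0$ and exact oracles.

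**Averaging $x_1,\dots,x_K$.** Take $X=[-1,1]$, $F\equiv c>0$ and $x_1=1$, with any fixed positive constants in (2.1) and (2.2). The feasibility gap of the average is at least $2c/K$, whereas the printed bound does not depend on $c$.

For this output, convexity and Lemma 1 bound the expected gap of $G$ by
$$
\frac{2D_X^2}{\gamma K}+5\gamma V+\frac{\operatorname{Gap}(x_1,G,X)}{K},
$$
and Lemma 2 applies as before.

**Averaging $x_2,\dots,x_K$.** Let $X$ be the unit disc, $F(s,t)=(-8-t,\,1+s)$, $x_1=(-1,0)$ and $K=2$. Then $D_X=L=1$, $V=0$, $\gamma=1/8$ and $x_2=(0,0)$. The printed bound equals $8$, but
$$
\operatorname{Gap}(x_2,F,X)=\max_{s^2+t^2\le1}(8s-t)=\sqrt{65}>8 .
$$
By continuity, the failure persists for small positive $M_F,M_H,\sigma_F,\sigma_H$.

For this output and any $K\ge2$, Lemmas 1 and 2 with $N=K-1$ give the upper bounds (4.3) and (4.4) up to a factor $K/(K-1)$. The bounds printed in [9] hold unchanged once $K\ge5$ and $\sqrt{KV}\ge20D_XL$. Indeed, $D_X/\gamma\le1.4\sqrt{KV}$ in that case, so passing from $N=K$ to $N=K-1$ increases the right side of (4.1) by
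$$
\frac{2D_X^2}{\gamma K(K-1)}\le\frac{3.92\,\gamma V}{K-1}\le\frac{5\gamma V}{K}.
$$
With $v:=\sigma_F^2+\eta^2\sigma_H^2$, the extra terms described in Remark 1 allow an increase of at least $\gamma v+5\gamma(V-v)/K\ge5\gamma V/K$.

## 6 Conclusion and discussion

With constant parameters, both guarantees for R-OpEx follow from one gap estimate for the regularized operator. That estimate needs no auxiliary projected sequence, because the inequality that bounds the gap also bounds the variance of the endpoint. The proof never projects onto $X_F^*$, which need not be closed when $F$ is discontinuous. We make no claim about the separate results of [9] for strongly monotone $H$ or variable step sizes.

## A Appendix

### A.1 Proof of Lemma 1

Put $M:=M_F+\eta M_H$, $\sigma:=\sigma_F+\eta\sigma_H$ and $\rho:=\gamma\sqrt N$. Then $G$ is monotone, $\|G(x)-G(y)\|\le L\|x-y\|+M$, and $M^2+2\sigma^2\le2V$.

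Set $g_{N+1}:=G(x_{N+1})$ and $\delta_k:=g_k-G(x_k)$. The iterate $x_k$ is determined by the samples before $\xi_k$, so (2.2) gives
$$
\mathbb E\delta_k=0,\qquad \mathbb E\langle\delta_k,x_k\rangle=0,\qquad \mathbb E\langle\delta_k,\delta_j\rangle=0\ \ (1\le j<k),\qquad \mathbb E\|\delta_k\|^2\le\sigma^2 .
$$
All vectors below are square integrable, because $X$ and $G$ are bounded.

**The basic inequality.** Let $z_k:=x_k-\gamma(g_k-g_{k-1})$, so that $z_1=x_1$. From now on $k$ ranges over $2,\dots,N+1$. By (3.1), $x_k$ is the projection of $z_{k-1}-\gamma g_{k-1}$, and the residual of this projection is
$$
z_{k-1}-\gamma g_{k-1}-x_k=z_{k-1}-z_k-\gamma g_k .
$$
The residual has nonnegative inner product with $x_k-u$ for every $u\in X$. By monotonicity of $G$,
$$
\gamma\langle G(u)+\delta_k,\,x_k-u\rangle\le\langle z_{k-1}-z_k,\,x_k-u\rangle\qquad\text{for all }u\in X. \tag{A.1}
$$
We will expand the right side using the identity
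$$
2\langle a-b,c\rangle=\|a\|^2-\|b\|^2+\|b-c\|^2-\|a-c\|^2, \tag{A.2}
$$
and keep track of two numbers,
$$
A:=\Big(\sum_k\mathbb E\|z_k-x_k\|^2\Big)^{1/2},\qquad R:=\Big(\sum_k\mathbb E\|z_{k-1}-x_k\|^2\Big)^{1/2}.
$$

**Step 1: test at the mean.** Take $u=\mathbb Ex_k\in X$ in (A.1). The left side has mean zero. The mean of the right side does not change if $z_{k-1}$ and $z_k$ are centered too. Applying (A.2) to the three centered vectors gives
$$
0\le\operatorname{Var}(z_{k-1})-\operatorname{Var}(z_k)+\operatorname{Var}(z_k-x_k)-\operatorname{Var}(z_{k-1}-x_k).
$$
Drop the last term and sum over $k$. Since $z_1$ is deterministic,
$$
\operatorname{Var}(z_{N+1})\le A^2. \tag{A.3}
$$

**Step 2: test at an arbitrary point.** Let $S:=\gamma\sum_k\delta_k$, so that $\mathbb ES=0$ and $\mathbb E\|S\|^2\le\rho^2\sigma^2$. Sum (A.1), using (A.2) with $(a,b,c)=(z_{k-1}-u,\,z_k-u,\,x_k-u)$. For all $u\in X$,
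$$
2\gamma N\langle G(u),\bar x_N-u\rangle\le\|z_1-u\|^2+\big[2\langle S,u\rangle-\|z_{N+1}-u\|^2\big]+T,
$$
where
$$
T:=\sum_k\big(\|z_k-x_k\|^2-\|z_{k-1}-x_k\|^2-2\gamma\langle\delta_k,x_k\rangle\big)
$$
does not depend on $u$ and has mean $A^2-R^2$.

We have $\|z_1-u\|^2\le4D_X^2$. The bracket is maximized over $\mathbb R^n$ at $u=z_{N+1}+S$, where it equals $\|S\|^2+2\langle S,z_{N+1}\rangle$. By Cauchy–Schwarz and (A.3),
$$
\mathbb E\langle S,z_{N+1}\rangle=\mathbb E\langle S,z_{N+1}-\mathbb Ez_{N+1}\rangle\le\rho\sigma A .
$$
Taking first the supremum over $u$ and then the expectation, we obtain
$$
2\gamma N\,\mathbb E[\operatorname{Gap}(\bar x_N,G,X)]\le4D_X^2+(A+\rho\sigma)^2-R^2. \tag{A.4}
$$

**Step 3: compare $A$ with $R$.** Since $\gamma L\le1/8$,
$$
\|z_k-x_k\|=\gamma\|g_k-g_{k-1}\|\le\tfrac18\big(\|x_k-z_{k-1}\|+\|z_{k-1}-x_{k-1}\|\big)+\gamma M+\gamma\|\delta_k-\delta_{k-1}\| .
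$$
Here $z_1=x_1$ and $\mathbb E\|\delta_k-\delta_{k-1}\|^2\le2\sigma^2$. Minkowski's inequality therefore gives
$$
A\le\tfrac18(R+A)+\rho(M+\sqrt2\,\sigma).
$$
Rearrange, use $7\le5\sqrt2$, and apply Cauchy–Schwarz:
$$
7(A+\rho\sigma)\le R+8\rho M+13\sqrt2\,\rho\sigma\le\sqrt{1+\tfrac{8^2+13^2}{5}}\ \sqrt{R^2+5\rho^2(M^2+2\sigma^2)} .
$$
The first square root is $\sqrt{47.6}<7$, so $(A+\rho\sigma)^2-R^2\le10\rho^2V=10\gamma^2NV$. Substituting into (A.4) proves (4.1). $\qquad\blacksquare$

### A.2 Convergence analysis for the general BVI

**Proof of Lemma 2.** For $u\in X_F^*$ we have $\langle F(u),x-u\rangle\ge0$, and hence
$$
-B_H\|x-u\|\le\langle H(u),x-u\rangle\le\eta^{-1}\langle G(u),x-u\rangle .
$$
For $u\in X$ we have $\langle F(u),x-u\rangle\le\langle G(u),x-u\rangle+2\eta C_HD_X$. Take suprema over $u$ and use $X_F^*\subseteq X$. $\qquad\blacksquare$

**Proof of Theorem 1.** The policy (4.2) satisfies $8\gamma L\le1$, so Lemma 1 gives
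$$
\mathbb E[\operatorname{Gap}(\bar x_K,G,X)]\le D_X\bigg[\frac{16D_XL}{K}+\frac{2\sqrt V}{K^{1/2}}+\frac{5V}{8D_XL+K^{1/2}\sqrt V}\bigg].
$$
Apply Lemma 2 at $x=\bar x_K$ and take expectations. With $\eta=K^{-1/4}$ and $L=L_F+\eta L_H$, the resulting inequalities are (4.3) and (4.4). $\qquad\blacksquare$

### A.3 An independent initial sample

This variant is not needed for Theorem 1. Suppose $g_0=G(x_1)+\delta_0$ is drawn with an independent sample $\xi_0$, and let $e:=x_1-z_1=\gamma(\delta_1-\delta_0)$. Then
$$
\operatorname{Var}(z_1)=\mathbb E\|e\|^2\le2\gamma^2\sigma^2,\qquad \|z_1-u\|^2=\|x_1-u\|^2+2\langle e,u\rangle+\|e\|^2-2\langle e,x_1\rangle .
$$
Add $\mathbb E\|e\|^2$ to $A^2$, add $e$ to $S$, and add $\|e\|^2-2\langle e,x_1\rangle$ to $T$. Since $\delta_{N+1}=0$, the new $S$ is a sum of $N+1$ orthogonal noise terms. Steps 1–3 then hold with $\rho=\gamma\sqrt{N+1}$, and the right side of (4.1) increases by $5\gamma V/N$. For $N=K$, this is the further fraction mentioned in Remark 1, apart from one $2\sigma_H^2$ that is printed as $\sigma_H^2$ in [9].
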